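# Timing Privacy for Arbitrary Private Programs on Grouped Data via Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study user-level differential privacy (DP) against an adversary who sees a program's runtime as well as its output. Existing efficient compilers for this guarantee, called JOT-DP, must be told how slow the program can be. At the user level, they must also restrict or truncate each user's contribution. We show that neither requirement is needed in the RAM model, provided that records are grouped by user, with stored block lengths, and that the program may be run on a random sample of the users.

For constant ε ≤ 1, we compile any program whose output is (1, δ₀)-DP into an (ε, O(δ₀ + δ))-JOT-DP program that runs it on a Θ(ε) fraction of the users. Privacy holds however the original runtime depends on the data and the noise, with no bound on the number of users or on their contributions. Suppose that reading and processing any subset of the users takes at most t steps, where t is unknown to the compiler. Then, apart from an arbitrarily small constant failure probability, the compiled program takes O(t log² t / δ) steps and errs at most O(log t) times as often as the original program does on a random sample. If the runtime is deterministic and never decreases when a user is added, the time drops to O(t) and pure privacy is preserved.

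For black-box compilers, both the sampling and the factor 1/δ are inherent. Unless the slowdown is exponential in the number of users, arbitrary programs force slowdown Ω(1/δ), and keeping any fixed fraction of the users above 1 − e^(−ε) forces slowdown δ^(−Ω(1)) even for monotone runtimes.

## Contents

1. Introduction
2. Preliminaries
3. The Monotone Runtime Setting
4. The Arbitrary Runtime Setting
5. Lower Bounds
6. Discussion

Appendix A

## 1 Introduction

Differential privacy [DMNS06] limits what the output of a computation reveals about one person. An analyst who submits a query also learns how long it took, and this can expose both the data and the noise meant to protect it [HPN11, JMRO22]. The following definition accounts for that observation.

**Definition 1.1** (Joint Output/Timing Privacy [BDDNT23, RV24])**.** A program that halts with probability one is $(\varepsilon,\delta)$-*JOT-DP* on a set of datasets if the following holds for all adjacent $x,x'$ in that set, in any compatible execution environments. If $(Y,T)$ and $(Y',T')$ are its output and runtime on $x$ and $x'$, then every event $S$ satisfies

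$$\Pr[(Y,T)\in S]\le e^{\varepsilon}\Pr[(Y',T')\in S]+\delta .$$

The guarantee is *pure* when $\delta=0$.

The general techniques for meeting this definition efficiently add delay, and they need a timing analysis to decide how much. Ratliff and Vadhan use either a bound on how much one record can change the runtime [RV24], or a timing-private implementation for each bound on the input size, usually obtained by worst-case padding [RV25].

Ghazi and Ratliff [GR] introduced the user-level problem, in which one person may own many records. They proved that useful timing privacy is impossible when contributions are unbounded and records are stored in arbitrary order. Their compilers assume bounded contributions, assume that no user dominates the dataset, or truncate each user after the records have been grouped. Each also needs a known worst-case runtime or an implementation that is already timing-private on inputs of bounded size.

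Their impossibility theorem shows that some assumption about the data is needed. We ask whether, once the data is grouped by user, any assumption about the *program's runtime* is needed.

### 1.1 Motivating Examples

Two examples show what remains difficult after grouping.

**Filtering Before Bounding.** An analyst asks how many users have a record satisfying a given predicate. The answer has sensitivity 1. However, establishing that a user has no such record requires reading that user's whole block, and truncating the block changes the query. If the analyst supplies the predicate, even the time per record is unknown. There is no bound to pad to, and one user can dominate the runtime.

**Untrusted and Heuristic Code.** A program with private output may stall whenever Alice is present [HPN11]. A timeout does not fix this, since the timeout is visible. Retrying on random samples of the users helps, because many samples omit Alice. But the program may instead stall *unless* Alice is present, as a solver might if her data happens to make an instance easy. It may even do so only for rare values of its noise. Retrying until a run finishes then selects the runs that reveal her.

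### 1.2 Contributions

We give a compiler whose privacy guarantee makes no assumption about the runtime of the program being compiled. Throughout, we work in the RAM model on *grouped* datasets, in which each user's records form one block whose length is stored with it. Record-level privacy is the special case of one record per block, and there no preprocessing is needed. The *cost* of a run is the largest of its runtime, input length and output length.

| Per-user contributions | Runtime of $P$ | $P$ is run on | Result | Reference |
|---|---|---|---|---|
| Bounded | Known bound | All the data | Approximate JOT-DP, any layout | [GR, Thm. 3.1] |
| Loose public bound | Known bound | Truncated users | Approximate JOT-DP, sorted data | [GR, Thm. 5.2] |
| Unbounded | Unknown, deterministic, monotone | A sample of users | Slowdown $O(1)$, pure if $P$ is, grouped data | Theorems 3.4, 4.4 |
| Unbounded | Arbitrary | A sample of users | Slowdown $O(\log^2 t/\delta)$, grouped data | Theorems 4.2, 4.4 |

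Table 1: Compilers from user-level DP to JOT-DP. Here $t$ bounds the cost of a run. Slowdowns hold with probability $1-\beta$ for any constant $\beta>0$.

**Theorem 1.2** (Informal Restatement of Theorems 4.2 and 4.4)**.** Fix $\varepsilon,\beta\in(0,1)$. For every $\delta>0$, any RAM program $P$ with $(1,\delta_0)$-DP output can be compiled into a program that is $(\varepsilon,O(\delta_0+\delta))$-JOT-DP on all grouped datasets. Suppose that runs of $P$ on sub-datasets of $x$ cost at most $t$, and that $P$ errs with probability $\alpha$ on a random $\Theta(\varepsilon)$ fraction of the users of $x$, counting an empty sample as an error. Then the compiled program answers correctly within $O(t\log^2 t/\delta)$ steps with probability at least $1-\beta-O(\alpha\log t)$.

The compiler is not given $t$. For statistical tasks with independent users, sampling multiplies the required number of users by $O(1/\varepsilon)$. Ordinary amplification by subsampling [KLN+11] pays the same factor to reduce the privacy parameter from 1 to $\varepsilon$, with no side channel present.

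Scans, filters, sorting networks and nested-loop joins can be written so that adding a user never makes them faster. For such programs the overhead is constant.

**Theorem 1.3** (Informal Restatement of Theorems 3.4 and 4.4)**.** In Theorem 1.2, suppose that the cost of $P$ is deterministic and never decreases when a user is added. Then the time bound improves to $O(t)$ and the privacy guarantee to $(\varepsilon,O(\delta_0))$. In particular, pure DP compiles to pure JOT-DP.

Unlike the compilers of [GR], ours do not preserve the output distribution of $P$ on the full set of users. We show that this loss, and the factor $1/\delta$, are inherent to compilers that learn about $P$ only by running it.

**Theorem 1.4** (Informal Restatement of Theorem 5.2)**.** Consider an $(\varepsilon,\delta)$-JOT-DP compiler for datasets of at most $N$ users that accesses $P$ only by running it, with fresh coins, on sub-datasets. Suppose it is accurate whenever $P$ is very accurate on a random $\rho$ fraction of the users, for a constant $\rho$. If $\rho>1-e^{-\varepsilon}$, its slowdown is $\Omega(\min\{\delta^{-\Omega(1)},e^{\Omega(N)}\})$, even for monotone programs. If it handles all programs, its slowdown is at least $\min\{\Omega(1/\delta),e^{\Omega(N)}\}$.

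The threshold $1-e^{-\varepsilon}$ is exact for monotone programs when the number of users has a public bound and the privacy parameter of $P$ tends to zero. We also show that, under pure privacy, some dependence of the accuracy on $t$ is necessary (Theorem 5.3). Finally, our compiler efficiently extends programs that are private only on an efficiently recognizable set of datasets, at the same price in sampling and time (Corollary 4.5).

**Earlier Work and Techniques.** The closest earlier result is the PRSMA reduction of Neel, Roth and Wu [NRW19], which protects the *output* of a DP algorithm from detectable failures of a heuristic oracle. It also uses subsampling and about $1/\delta$ test runs. It runs the algorithm on parts holding an $O(\varepsilon/\log(1/\delta))$ fraction of the data, with a privacy parameter of about the inverse square root of the part size, which typically squares the sample complexity. Our theorem covers such failures too. It uses a $\Theta(\varepsilon)$ fraction of the data at a constant privacy parameter, finds its own deadline, and protects the runtime.

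Our construction has three steps.

1. We turn $P$ into a *one-sided* trial, meaning that adding a user cannot make a successful outcome much more likely. The trial for arbitrary programs (Lemma 4.1) is the main new ingredient.
2. We run the trial on a random sample, so that adding a user cannot make an outcome much less likely either. This effect of sampling on monotone quantities is used in [BLMS26] and [PAC27, Lemma 7].
3. We restart with growing deadlines, an idea familiar from Las Vegas algorithms [LSZ93] and timing-channel mitigation [AZM10]. We hide the number of restarts with the stopping rule of Cohen, Lyu, Nelson, Sarlós and Stemmer [CLN+23], which builds on [LT19, PS22].

Our lower bound on the sampling rate adapts arguments for black-box private estimation [LRSS25, SS25].

Section 2 fixes the model. Section 3 gives the restart procedure and treats monotone programs. Section 4 treats arbitrary programs and removes the bound on the number of users. Section 5 proves the lower bounds, and Section 6 discusses limitations.

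## 2 Preliminaries

### 2.1 Computational Model

We use the unit-cost randomized RAM of [RV24, GR]. Cells hold natural numbers, an instruction reads at most one memory cell, and runtime is the number of instructions executed. One instruction draws a uniform integer from a given range, so a coin of rational bias can be tossed exactly in constant time. The output space $\mathcal Y$ is countable, and $\bot\notin\mathcal Y$ is an extra symbol.

A *run* of $P$ on $z$ starts with fresh coins and with all memory other than the input set to zero. Its cost, the random variable $\mathrm{cost}(z)$, is the largest of its runtime, input length and output length. The cost is $\infty$ if the run does not halt. A run *with deadline* $t$ returns its output if the cost is at most $t$, and fails otherwise.

The joint distribution of output and runtime of our compiled programs does not depend on the execution environment, so we omit environments from the notation.

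### 2.2 Datasets and Adjacency

Let $\mathcal X$ be the set of datasets in length-annotated user-block form [GR, Definition A.12]. Such a dataset is a sequence of blocks, one per user, each beginning with its own length. Blocks may be arbitrarily long. We write $|x|$ for the number of records, $m(x)$ for the number of users, and $\mathcal X_U$ for the datasets with $m(x)\le U$.

We write $z+u$ for a dataset obtained from $z$ by inserting the block of a new user $u$ at any position. The pairs $z,z+u$ are the *adjacent* pairs. A *sub-dataset* is obtained by deleting blocks. The *$\rho$-sample* $x_\rho$ keeps each block of $x$ independently with probability $\rho$.

For a set $G\subseteq\mathcal Y$ of acceptable outputs, define

$$\mathrm{err}_\rho(x,G):=\Pr[\,x_\rho\text{ is empty, or }P\text{ halts on }x_\rho\text{ with an output outside }G\,].$$

### 2.3 Privacy

The programs we compile need not always halt.

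**Definition 2.1** (Partial DP)**.** A program $P$ is *partially $(\varepsilon_0,\delta_0)$-DP*, where $\delta_0\le1$, if for all adjacent $z,z'$ and all $E\subseteq\mathcal Y$,

$$\Pr[P(z')\text{ halts with output in }E]\le e^{\varepsilon_0}\Pr[P(z)\text{ has output in }E\text{ or does not halt}]+\delta_0 .$$

Every $(\varepsilon_0,\delta_0)$-DP program has this property. It keeps the property if an arbitrary set of its executions is made to loop forever, for example those in which a heuristic reports failure.

**Group Privacy.** We use two standard consequences of $(\varepsilon,\delta)$-DP. At distance two, the guarantee is $(2\varepsilon,(1+e^\varepsilon)\delta)$. At distance $k$, an event of probability $q$ on one dataset has probability at least $e^{-k\varepsilon}q-\delta/(e^\varepsilon-1)$ on the other.

**Private Stopping.** We write $|A|$ for the total mass of a sub-probability measure $A$.

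**Definition 2.2** (Stopping Process [CLN+23])**.** Fix $\gamma\in(0,1]$ and sub-probability measures $A_1,A_2,\dots$ on a countable set. Draw a secret $p\in(0,1]$ with density $\gamma p^{\gamma-1}$. Each round $i=1,2,\dots$ is *active* independently with probability $p$. If round $i$ is active, it stops the process with output $y$ with probability $A_i(y)$. Let $\Pi_A$ be the law of the pair consisting of the stopping round and the output.

The real number $p$ never has to be sampled. If $s$ of the first $i-1$ rounds were active, the posterior of $p$ is $\mathrm{Beta}(\gamma+s,\,i-s)$. It is therefore equivalent to make round $i$ active with probability $(\gamma+s)/(\gamma+i)$.

The next lemma adapts the analysis of [CLN+23] to the error terms we need. It is proved in the appendix.

**Lemma 2.3.**

(a) Let $D,K\ge1$, let $\eta_i\ge0$, and let $\eta=\sum_i\eta_i$. Suppose that for all $i$ and $E$,

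$$A_i(E)\le D\,B_i(E)+\delta_0|A_i|+\eta_i\qquad\text{and}\qquad|B_i|\le K|A_i|+(K-1)\eta_i .$$

Then $\Pi_A(S)\le DK^{1+\gamma}\,\Pi_B(S)+\delta_0+2\eta$ for every $S$.

(b) Let $L=\lceil2\beta^{-1/\gamma}\rceil$. If $|A_i|\ge1/2$ in $L$ given rounds, the process continues past all of them with probability at most $\beta$. The probability that none of $L$ given rounds is active is also at most $\beta$. If $\inf_i|A_i|>0$, the process stops with probability one.

## 3 The Monotone Runtime Setting

Until Section 4.1 we assume a public bound $U\ge1$ on the number of users. Contributions remain unbounded. Fix rational parameters $\rho,\beta\in(0,1)$ and $\gamma\in(0,1]$, and an integer initial deadline $t_0\ge U$. When nothing is known about $P$, take $t_0=U$. Set

$$L:=\lceil2\beta^{-1/\gamma}\rceil,\qquad t_i:=t_0\,2^{\lfloor(i-1)/L\rfloor},\qquad J(t):=L\,(1+\lceil\log_2t\rceil).$$

A *trial* is a procedure that, given a dataset $z$, either fails or returns an output. We describe it by the sub-probability measures $a_z(E)=\Pr[\text{the trial returns an output in }E]$.

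**Definition 3.1** (One-Sided Trial)**.** Let $C\ge1$ and $K=\min\{C,2\}$. A trial is $(C,\delta_0,\eta)$-*one-sided* if for all $z$, $u$ and $E$,

$$a_{z+u}(E)\le C\,a_z(E)+\delta_0|a_{z+u}|+\eta\qquad\text{and}\qquad|a_{z+u}|\le K|a_z|+(K-1)\eta .$$

A one-sided trial can be far from private. For example, it may always succeed on $z$ and always fail on $z+u$. Program 1 repairs this.

**Program 1** Subsample and restart

Description: The input is $x\in\mathcal X_U$. The procedure `Trial_i` makes at most $M_i$ runs of $P$, each with deadline $t_i$.

```
s = 0
for i = 1, 2, ... do
    y = fail
    with probability (γ + s)/(γ + i) do        // round i is active
        s = s + 1
        z = a fresh ρ-sample of x
        y = Trial_i(z)
        if y = fail and z is empty then y = ⊥
    idle until this round has used exactly c·M_i·t_i instructions
    if y ≠ fail then return y
```

Using the stored block lengths, a sample is drawn as a list of pointers in $O(U)$ steps. A run with deadline $t_i\ge U$ takes $O(t_i)$ steps, however long the blocks are (Lemma A.1). Thus a sufficiently large constant $c$ makes the padding possible for both trials used below. The runtime of Program 1 is then a fixed function of the round in which it stops.

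**Lemma 3.2.** Suppose `Trial_i` is $(C,\delta_0,\eta_i)$-one-sided for each $i$. Then Program 1 is $(\varepsilon,\ \delta_0+2\sum_i\eta_i)$-JOT-DP on $\mathcal X_U$, where

$$\varepsilon=\ln\big(1+\rho(C-1)\big)+(1+\gamma)\ln\frac1{1-\rho}.$$

*Proof.* Regard the return of $\bot$ as part of the trial. This only increases $a_\emptyset$. The empty dataset is never of the form $z+u$, so $a_\emptyset$ appears only on the right-hand sides in Definition 3.1, and the trial remains one-sided.

Fix $x$ and $x+u$ in $\mathcal X_U$. Let $A_i$ and $A_i'$ be the output measures of an active round $i$ on these two inputs. The stopping round and output have laws $\Pi_A$ and $\Pi_{A'}$. An empty sample always stops the program, so all masses are at least $(1-\rho)^U$, and the program halts with probability one. Since the stopping round determines the runtime, it suffices to compare $\Pi_A$ and $\Pi_{A'}$.

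Let $a$ denote the measures of `Trial_i`. Conditioning on whether $u$ is sampled gives

$$A_i=\mathbb E[a_{x_\rho}],\qquad A_i'=(1-\rho)A_i+\rho\,\mathbb E[a_{x_\rho+u}].$$

Put $C_\rho=1+\rho(C-1)$ and $K_\rho=1+\rho(K-1)$. Averaging Definition 3.1 over $x_\rho$, we obtain

$$A_i(E)\le A_i'(E)/(1-\rho),\tag{1}$$

$$A_i'(E)\le C_\rho A_i(E)+\delta_0|A_i'|+\eta_i,\tag{2}$$

$$|A_i'|\le K_\rho|A_i|+(K_\rho-1)\eta_i.\tag{3}$$

To bound $\Pi_{A'}$ by $\Pi_A$, apply Lemma 2.3(a) with (2) as the first hypothesis and (1) as the second. The multiplicative factor is $C_\rho(1-\rho)^{-(1+\gamma)}=e^\varepsilon$.

To bound $\Pi_A$ by $\Pi_{A'}$, apply it with (1) and (3). The factor is $K_\rho^{1+\gamma}/(1-\rho)$. This is at most $e^\varepsilon$, because $K_\rho\le C_\rho$ and $K_\rho\le1+\rho\le1/(1-\rho)$.

In both directions the additive term is $\delta_0+2\sum_i\eta_i$. □

For monotone programs, a single run is already a one-sided trial.

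**Definition 3.3.** A program is *timing-monotone* if its cost is a deterministic function $\tau:\mathcal X\to\mathbb N\cup\{\infty\}$ with $\tau(z)\le\tau(z+u)$ for all $z$ and $u$.

The function $\tau$ need not be known, and one user may increase it by any amount.

**Theorem 3.4.** Let $P$ be timing-monotone and partially $(\varepsilon_0,\delta_0)$-DP. There is a RAM program $\widehat P$ that is $(\varepsilon,\delta_0)$-JOT-DP on $\mathcal X_U$, where

$$\varepsilon=\ln\big(1+\rho(e^{\varepsilon_0}-1)\big)+(1+\gamma)\ln\frac1{1-\rho},$$

and that satisfies the following for every $x\in\mathcal X_U$.

(a) Let $t\ge t_0$ satisfy $\Pr[\tau(x_\rho)>t]\le1/2$. For every $G\subseteq\mathcal Y$, with probability at least $1-\beta-J(t)\,\mathrm{err}_\rho(x,G)$, the program $\widehat P$ returns an output in $G$ within $O(Lt)$ steps.

(b) If $\tau(x)\le t_0$, the output of $\widehat P(x)$ has exactly the distribution of $P(x_\rho)$.

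*Proof.* Use Program 1 with $M_i=1$, where `Trial_i` is one run of $P$ with deadline $t_i$. If $\tau(z+u)>t_i$, then $a_{z+u}=0$. Otherwise $\tau(z)\le t_i$ as well, so $|a_z|=|a_{z+u}|=1$, and Definition 2.1 gives $a_{z+u}(E)\le e^{\varepsilon_0}a_z(E)+\delta_0$. The trial is therefore $(e^{\varepsilon_0},\delta_0,0)$-one-sided, and Lemma 3.2 gives privacy.

For (a), let $k=\lceil\log_2(t/t_0)\rceil$ and $J'=L(k+1)\le J(t)$. The last $L$ of the first $J'$ rounds have deadline $t_02^k\in[t,2t)$. Each of them, if active, stops the program with probability at least $1/2$. By Lemma 2.3(b), the program stops by round $J'$ except with probability $\beta$. These rounds take $c\sum_{i\le J'}t_i\le4cLt$ steps.

Any given round returns $\bot$ or an output outside $G$ with probability at most $\mathrm{err}_\rho(x,G)$. A union bound over the first $J'$ rounds completes (a).

For (b), every sub-dataset of $x$ has cost at most $t_0$. Hence the first active round succeeds and returns $P(x_\rho)$. □

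The first term of $\varepsilon$ is the usual bound for amplification by subsampling. The second term is the price of hiding the runtime.

## 4 The Arbitrary Runtime Setting

Without monotonicity, a run may finish *because* a certain user is present. We cannot check every way of deleting users, or every value of the coins. Instead, we accept an output only after a random number of runs on random halves of the sample have all finished.

**Program 2** A one-sided trial for any program

Description: The input is a dataset $z$. The deadline $t$ and the integer $M\ge1$ are public.

```
k = a uniform element of {1, ..., M}
repeat k times
    run P with deadline t on a fresh (1/2)-sample of z
    if the run fails then return fail
return the output of the last run
```

Adding a user can at most halve the failure probability of one run, because half of the samples omit that user. The random choice of $k$ converts this into a bound on how much the added user can help the whole trial.

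**Lemma 4.1.** If $P$ is partially $(\varepsilon_0,\delta_0)$-DP, then Program 2 is $(C,\delta_0,C/M)$-one-sided for $C=1+e^{\varepsilon_0}$.

*Proof.* Let $q_z(E)$ be the probability that a run on $z$ with deadline $t$ returns an output in $E$. Define

$$r_z:=\mathbb E[q_{z_{1/2}}],\qquad b(z):=1-|r_z|,\qquad w(b):=\frac1M\sum_{j=0}^{M-1}(1-b)^j .$$

The first $k-1$ runs all succeed with probability $w(b(z))$, so $a_z=w(b(z))\,r_z$.

The function $w$ is nonincreasing on $[0,1]$. The function $b\,w(b)=(1-(1-b)^M)/M$ is nondecreasing and at most $1/M$. It follows that

$$w(b/2)\le2w(b)\qquad\text{and}\qquad w(b(z))=|a_z|+b(z)\,w(b(z))\le|a_z|+1/M.\tag{4}$$

Fix $z$ and $u$, and write $b=b(z)$ and $b'=b(z+u)$. With probability $1/2$, a half-sample of $z+u$ omits $u$ and is then a half-sample of $z$. Thus $b'\ge b/2$, and

$$w(b')\le w(b/2)\le2w(b).\tag{5}$$

Let $v$ be any sub-dataset of $z$. A run on $v$ that has output in $E$ or does not halt must either return an output in $E$ by the deadline or miss the deadline. Definition 2.1 therefore gives

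$$q_{v+u}(E)\le e^{\varepsilon_0}\big(q_v(E)+1-|q_v|\big)+\delta_0 .$$

Average over $v=z_{1/2}$ and use $r_{z+u}=\frac12r_z+\frac12\mathbb E[q_{v+u}]$ to get

$$r_{z+u}(E)\le\frac C2\,r_z(E)+\frac{e^{\varepsilon_0}}2\,b+\delta_0 .$$

Multiply by $w(b')$. Apply (5) to the first two terms and (4) to the last. This yields

$$\begin{aligned}a_{z+u}(E)&\le C\,a_z(E)+e^{\varepsilon_0}\,b\,w(b)+\delta_0\big(|a_{z+u}|+1/M\big)\\&\le C\,a_z(E)+\delta_0|a_{z+u}|+C/M .\end{aligned}$$

Finally, (4) and (5) give $|a_{z+u}|\le w(b')\le2w(b)\le2|a_z|+2/M$. Since $C\ge2$, this implies the second condition of Definition 3.1. □

**Theorem 4.2.** Let $P$ be any partially $(\varepsilon_0,\delta_0)$-DP RAM program. Fix $\delta\in(0,1)$ and set $M_i:=\lceil2(1+e^{\varepsilon_0})/\delta\rceil\cdot i(i+1)$. There is a RAM program $\widehat P$ that is $(\varepsilon,\delta_0+\delta)$-JOT-DP on $\mathcal X_U$, where

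$$\varepsilon=\ln\big(1+\rho e^{\varepsilon_0}\big)+(1+\gamma)\ln\frac1{1-\rho},$$

and that satisfies the following for every $x\in\mathcal X_U$.

(a) Let $t\ge t_0$ satisfy $\Pr[\mathrm{cost}(x_{\rho/2})>t]\le1/(2M_{J(t)})$. For every $G\subseteq\mathcal Y$, with probability at least $1-\beta-J(t)\,\mathrm{err}_{\rho/2}(x,G)$, the program $\widehat P$ returns an output in $G$ within $O(LM_{J(t)}\,t)$ steps. For fixed $\varepsilon_0,\beta,\gamma$, this is $O(t\log^2t/\delta)$.

(b) There is a coupling under which $\widehat P(x)$ returns the output of $P(x_{\rho/2})$ within $O(LM_Lt_0)$ steps, except with probability $\beta+M_L\Pr[\mathrm{cost}(x_{\rho/2})>t_0]$.

*Proof.* Use Program 1, where `Trial_i` is Program 2 with parameters $t_i$ and $M_i$. By Lemma 4.1 this trial is one-sided with $C=1+e^{\varepsilon_0}$ and $\eta_i\le\delta/(2i(i+1))$. Hence $2\sum_i\eta_i\le\delta$, and Lemma 3.2 gives privacy.

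For the remaining claims, imagine that each trial draws the samples and coins for all $k$ of its runs in advance. A half-sample of a $\rho$-sample is a $(\rho/2)$-sample. Thus each of these runs, including the last, is marginally a run on $x_{\rho/2}$.

For (a), a union bound shows that an active round $i\le J(t)$ with $t_i\ge t$ fails with probability at most $M_i/(2M_{J(t)})\le1/2$. A round returns $\bot$ or an output outside $G$ only if its last run has an empty input or an output outside $G$. This has probability at most $\mathrm{err}_{\rho/2}(x,G)$. The proof of Theorem 3.4(a) now applies, with each of the first $J'$ rounds longer by a factor of at most $M_{J(t)}$.

For (b), one of the first $L$ rounds is active except with probability $\beta$. Couple $P(x_{\rho/2})$ with the last run of the first active round. If that round is among the first $L$, it returns the output of this run unless one of its at most $M_L$ runs costs more than $t_0$. □

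### 4.1 An Unbounded Number of Users

To remove the public bound $U$, we compute one privately, as Ratliff and Vadhan do for records [RV25]. The appendix gives a short proof of the version we need.

**Lemma 4.3.** For rational $\xi>0$ and $\beta\in(0,1)$, there are a constant $c_0$ and a RAM program on $\mathcal X$ with the following properties. Its output $U\ge1$ is $\xi$-DP, its runtime is a function of $U$, and

$$\Pr[U<m(x)]\le\beta,\qquad\Pr[U>2m(x)+c_0]\le\beta .$$

**Theorem 4.4.** Let $(\varepsilon,\delta')$ be the privacy parameters in Theorem 3.4 or Theorem 4.2, and fix a rational $\xi>0$. Under the hypotheses of that theorem on $P$, there is a program that is $(2\varepsilon+\xi,\ (1+e^\varepsilon)\delta')$-JOT-DP on all of $\mathcal X$. It satisfies part (a) of that theorem for every $x\in\mathcal X$, with the condition $t\ge t_0$ replaced by $t\ge2m(x)+c_0$ and with the success probability reduced by $2\beta$.

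*Proof.* Compute $U$ by Lemma 4.3. Then run $\widehat P$ with $t_0=U$ on the first $U$ blocks of $x$, which we denote by $x|_U$. No copy of this prefix is needed, since each sampling pass can stop after $U$ blocks.

Fix $U$ and adjacent datasets $x,x+u$. If $m(x)<U$, their prefixes are adjacent. If $u$ is not among the first $U$ blocks, their prefixes are equal. In the remaining case, both prefixes are adjacent to $x|_{U-1}$. By group privacy, the second stage is $(2\varepsilon,(1+e^\varepsilon)\delta')$-JOT-DP for each fixed $U$. The first stage reveals only the $\xi$-DP value $U$, so composition gives the stated privacy.

Except with probability $2\beta$, we have $m(x)\le U\le t$. In that case $x|_U=x$ and part (a) applies. □

Taking $\varepsilon_0=\gamma=1$, and taking $\rho$ and $\xi$ to be small multiples of the target privacy parameter, gives Theorems 1.2 and 1.3.

**Statistical Tasks.** Let $\sigma$ be the sampling rate, which is $\rho$ or $\rho/2$. Suppose users are drawn independently from a distribution, and $P$ errs with probability at most $\alpha$ whenever it receives at least $n\ge1$ such users. If $x$ has at least $2n/\sigma$ users, a Chernoff bound gives $\mathbb E_x[\mathrm{err}_\sigma(x,G)]\le\alpha+e^{-n/4}$. So if $t$ meets the hypothesis of Theorem 4.4 for every possible $x$, the compiled program fails with probability at most $3\beta+J(t)(\alpha+e^{-n/4})$.

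**Extending Private Programs.** Borgs, Chayes, Smith and Zadik [BCSZ18] proved that a pure DP algorithm on a restricted domain always extends to the full domain, and asked when this can be done efficiently. Ghazi and Ratliff showed that timing-private extension can be impossible when records are in arbitrary order [GR, Corollary 4.2]. On grouped data, and up to sampling, a membership test gives an extension that is both efficient and timing-private.

**Corollary 4.5.** Let $P$ be $(\varepsilon_0,\delta_0)$-DP on adjacent pairs within a set $\mathcal H\subseteq\mathcal X$. Suppose a RAM program decides membership in $\mathcal H$, and that on each $z\in\mathcal H$ this test followed by $P$ costs at most a known polynomial in $m(z)$. Fix $\varepsilon_0,\beta,\gamma,\xi$.

(a) There is a program that is JOT-DP on all of $\mathcal X$, with the parameters of Theorems 4.2 and 4.4, and has the following property. For every $x$, under a suitable coupling, it returns $P(x_{\rho/2})$ within $\mathrm{poly}(m(x))/\delta$ steps, except with probability $3\beta+O(1/\delta)\cdot\Pr[x_{\rho/2}\notin\mathcal H]$.

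(b) If $\mathcal H$ is closed under deleting users, there is such a program with the parameters of Theorems 3.4 and 4.4. For every $x\in\mathcal H$, it returns $P(x_\rho)$ within $\mathrm{poly}(m(x))$ steps, except with probability $3\beta$.

*Proof.* Let $P_{\mathcal H}$ test membership, loop forever if the test fails, and otherwise run $P$. This program is partially DP. Indeed, in Definition 2.1 the left side is zero if $z'\notin\mathcal H$, and the right side is at least one if $z\notin\mathcal H$.

Let $g$ be an increasing polynomial with $g(U)\ge U$ that bounds its cost on $\mathcal H$. Use the construction of Theorem 4.4 with $t_0=g(U)$, which does not affect the privacy proof. Part (a) follows from Lemma 4.3 and Theorem 4.2(b).

For (b), enlarge $g$ by a constant factor and pad $P_{\mathcal H}$ to cost exactly $g(m(z))$ on $\mathcal H$. Its cost elsewhere is $\infty$, so it is timing-monotone. When $U\ge m(x)$, the first active round returns $P(x_\rho)$, as in Theorem 3.4(b). Lemmas 4.3 and 2.3(b) bound $U$ and the index of that round. □

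## 5 Lower Bounds

**Definition 5.1** (Black-Box Compiler)**.** A *black-box compiler* on $\mathcal X_N$ reads its input $x$ for free and accesses $P$ only through runs. For each run it adaptively chooses a sub-dataset of $x$ and a deadline, and $P$ uses fresh coins. The compiler learns the output and cost if the deadline is met, and otherwise learns only that it was missed. Each run takes time equal to the smaller of its cost and its deadline.

Let $t=N^3$ and let $Q\ge1$ be an integer. The compiler has *rate $\rho$ and slowdown $Q$* if the following holds for every timing-monotone $\varepsilon_0$-DP program, every $x\in\mathcal X_N$ with $\tau(x)\le t$, and every $G$ with $\mathrm{err}_\rho(x,G)\le1/t$. With probability at least $1/2$, it returns an output in $G$ within time $Qt$.

For large $N$ and $\beta=1/4$, Theorem 3.4 gives rate $\rho$ and slowdown $O(1)$. Theorem 4.2 gives rate $\rho/2$ and slowdown $O(\log^2N/\delta)$.

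**Theorem 5.2.** Fix $\varepsilon,\varepsilon_0>0$ and $\rho\in(0,1)$. There is a constant $\nu>0$ such that the following holds for all sufficiently large $N$, all $\delta\in[0,1]$, and every black-box compiler with rate $\rho$ and slowdown $Q$.

(a) If $\rho>1-e^{-\varepsilon}$ and the compiler is $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_N$ for every timing-monotone $\varepsilon_0$-DP program, then $Q\ge\nu\min\{\delta^{-\nu},e^{\nu N}\}$.

(b) If it is $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_N$ for every $\varepsilon_0$-DP program, then $Q\ge\min\{\rho/(64\delta),e^{\nu N}\}$.

*Proof.* Both parts use programs whose useful outputs are secret tokens that can be obtained only from large samples.

Choose $0<\theta<\theta'<\rho$, with $\theta>1-e^{-\varepsilon}$ in (a) and $\theta=\rho/2$ in (b). Choose a rational $r\in(1,e^{\varepsilon_0}]$. Let $v_1,\dots,v_{2^N}$ be independent uniform *tokens* in $\{1,\dots,2^{N^2}\}$, built into the program. On a dataset with $s$ users, with probability

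$$\pi(s)=\frac{r^s}{r^s+r^{\lceil\theta'N\rceil}},$$

the program draws a uniform index $j$ and outputs $v_j$. Otherwise it outputs $0$. Both $\pi$ and $1-\pi$ change by a factor of at most $r$ when $s$ changes by one, so the output is $\varepsilon_0$-DP.

All programs below have this output distribution. Each run is padded to be either *fast*, with runtime $t$, or *slow*, with runtime $(Q+1)t$.

Let $x$ consist of $N$ users with one record each. Call a run *full* if its deadline is at least $t$. Other runs always fail and reveal nothing. An execution that ends by time $Qt$ makes at most $Q$ full runs and completes no slow run. Call a sub-dataset *large* if it has at least $\theta N$ users. We use three facts.

1. A run on a sub-dataset that is not large draws a token with probability at most $e^{-\kappa N}$, where $\kappa=(\theta'-\theta)\ln r$.
2. The compiler outputs $v_j$, for an index $j$ that no completed run drew, with probability at most $g:=2^{N-N^2}$. This holds because such tokens remain uniform given its view.
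3. Choose $c_1>0$ with $(1-c_1)\rho>\theta'$ and $(1-\theta)^{c_1}\ge e^{-\kappa}$. If $x'\subseteq x$ has at least $(1-c_1)N$ users, a Chernoff bound gives $\mathrm{err}_\rho(x',\{\text{tokens}\})\le e^{-\Omega(N)}\le1/t$. So if the program is timing-monotone and fast on $x'$, the compiler on $x'$ outputs a token by time $Qt$ with probability at least $1/2$.

*Part (a).* We may assume $\delta\le(e^\varepsilon-1)/4$, since otherwise the claim is trivial for small $\nu$. Set

$$k=\Big\lfloor\min\Big\{c_1N,\ \frac1\varepsilon\ln\frac{e^\varepsilon-1}{4\delta}\Big\}\Big\rfloor .$$

Let $B$ be a uniform set of $k$ users of $x$. Let $P_B$ be slow exactly on the large datasets that meet $B$. This program is timing-monotone, and it is fast on $x\setminus B$. By Fact 3 and group privacy, the compiler on $x$ outputs a token by time $Qt$ with probability at least

$$\tfrac12e^{-\varepsilon k}-\frac\delta{e^\varepsilon-1}\ge\tfrac14e^{-\varepsilon k}.$$

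For an upper bound, compare with the program that is slow on *all* large datasets, using the same coins. The compiler's choices against that program are independent of $B$. The two executions agree until a full run uses a large dataset disjoint from $B$, and each large dataset is disjoint from $B$ with probability at most $(1-\theta)^k$. Together with Facts 1 and 2, this gives

$$\tfrac14e^{-\varepsilon k}\le Q(1-\theta)^k+Qe^{-\kappa N}+g\le3Q(1-\theta)^k$$

for large $N$. Hence $Q\ge\frac1{12}\big(e^{-\varepsilon}/(1-\theta)\big)^k$. The base is a constant greater than one, which proves (a).

*Part (b).* Take $\nu<\min\{\kappa,\frac12\ln2\}$ and assume $Q\le e^{\nu N}$. First let every run be fast. Call an execution on $x$ *clean* if it ends by time $Qt$ with an output $v_j$, where $j$ was drawn by exactly one full run and that run used a large dataset. By Facts 1–3 and a bound on repeated indices, an execution is clean with probability at least

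$$\tfrac12-g-Qe^{-\kappa N}-Q^22^{-N}\ge\tfrac14 .$$

Now choose a uniform user $u$ of $x$, and mark each index independently with probability $1/(2Q)$. Let $P'$ be slow exactly when it draws a marked index and $u$ is *absent*. Let $S$ be the event that the compiler outputs the token of a marked index by time $Qt$.

Fix a clean execution. Suppose that $u$ belongs to the dataset of the run that drew $j$, that $j$ is marked, and that no other index drawn by a full run is marked. This has probability at least

$$\theta\cdot\frac1{2Q}\Big(1-\frac1{2Q}\Big)^Q\ge\frac\theta{4Q}.$$

In that case the execution against $P'$ is identical, and $S$ occurs. So on $x$, the event $S$ has probability at least $\theta/(16Q)$, averaged over $P'$.

On $x$ with $u$ removed, no run that draws a marked index completes in time. By Fact 2, the average probability of $S$ there is at most $g$. Averaging the privacy inequality over $P'$ gives $\theta/(16Q)\le e^\varepsilon g+\delta$. For large $N$ we have $e^\varepsilon g\le\theta/(32Q)$, and hence $\delta\ge\theta/(32Q)=\rho/(64Q)$. □

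**A Sharp Threshold.** Fix a rational $\rho<1-e^{-\varepsilon}$. For small enough $\varepsilon_0$ and $\gamma$, Theorem 3.4 compiles timing-monotone $\varepsilon_0$-DP programs to pure $\varepsilon$-JOT-DP on $\mathcal X_N$, at rate $\rho$ and with constant slowdown. For any $\rho>1-e^{-\varepsilon}$ and any $\varepsilon_0>0$, Theorem 5.2(a) forces exponential slowdown.

Our last result explains why the accuracy guarantee depends on $t$. It applies to all RAM programs and uses a packing argument [HT10]. Let each record hold one bit, and let a user's *vote* be the parity of that user's bits.

**Theorem 5.3.** Let a RAM program be pure $\varepsilon$-JOT-DP on $\mathcal X_n$, and let $Q\ge1$. Suppose that on every $x$ with $n$ users, at most $R$ records, and unanimous votes, it returns the common vote within $Q|x|$ steps with probability at least $3/4$. Then

$$4e^{\varepsilon n}\ge\Big\lfloor\frac{\log(R/n)}{\log(2Qn)}\Big\rfloor .$$

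*Proof.* Let $k$ be the right-hand side, and let $s_j=(2Qn)^j$ for $1\le j\le k$. Choose a uniform vote, and give each of $n$ users $s_j$ bits that are uniform subject to having that parity.

Any fewer than $s_j$ of these bits, even if chosen adaptively, are independent of the vote. So the program is correct in fewer than $s_j$ steps with probability at most $1/2$. Hence, on some such dataset, its runtime lies in $[s_j,Qns_j]$ with probability at least $1/4$.

By group privacy, the same event has probability at least $e^{-\varepsilon n}/4$ on the empty dataset. The $k$ intervals are disjoint, so $ke^{-\varepsilon n}/4\le1$. □

For fixed $\varepsilon$ and a sufficiently large constant $Q$, this task therefore needs $\Omega(\log\log R)$ users, and Theorem 3.4 matches the bound. To see this, let $P$ output 1 with probability $2^d/(1+2^d)$, where $d$ is the number of 1-votes minus the number of 0-votes. This program is $(\ln2)$-DP, and it is timing-monotone once padded to a linear function of its input length. On unanimous data it has $\mathrm{err}_\rho\le\mathbb E[2^{-m(x_\rho)}]=(1-\rho/2)^n$. Thus $O(\log\log R)$ users offset the factor $J(t)=O(\log R)$.

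## 6 Discussion

On grouped data, a system can obtain timing privacy without analyzing the runtime of the code it executes. It needs to sample users, interrupt a run, and reset the run's memory. For monotone programs the slowdown is constant, but the privacy guarantee then relies on monotonicity. For untrusted code it relies on no timing property at all, and Theorem 5.2 shows that a slowdown of order $1/\delta$ is the black-box price.

There are three limitations. First, sampling suits population-level tasks better than exact statistics of a dataset. A count over $m$ users acquires sampling error of order $\sqrt{m/\varepsilon}$, so the compilers of [GR] are more accurate when their assumptions hold. Second, our time bounds hold with probability $1-\beta$, and the expected runtime can be infinite. Third, we work in the RAM model. On real hardware, runs would have to be isolated from one another and from the unsampled data.

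The main open question concerns rates above $1-e^{-\varepsilon}$. There, Theorem 5.2 rules out slowdown polylogarithmic in $1/\delta$. We do not know whether slowdown polynomial in $1/\delta$ and the number of users is achievable at every constant rate below one.

## A Appendix

**Lemma A.1** (Runs with a Deadline)**.** Given pointers to at most $U$ blocks forming $z$, and a deadline $t\ge U$, a RAM program can perform a run of $P$ on $z$ with deadline $t$ in $O(t)$ steps.

*Proof.* Add the stored block lengths, and fail if $|z|>t$. Otherwise copy $z$ into a virtual memory kept apart from the input and from the compiler's own state. With lazy initialization [AHU74, Exercise 2.12], this memory can be reset to zero in constant time and accessed with constant overhead.

Execute the code of $P$ on the virtual memory with a step counter. Fail if the counter or the output length exceeds $t$, and otherwise copy the output. □

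*Proof of Lemma 2.3.* For (a), let $S_i=\{y:(i,y)\in S\}$. Then

$$\Pi_A(S)=\mathbb E_p\Big[\sum_ip\,A_i(S_i)\prod_{j<i}(1-p|A_j|)\Big].$$

Substitute the first hypothesis. The terms $\delta_0|A_i|$ contribute $\delta_0$ times the probability of stopping, and the terms $\eta_i$ contribute at most $\eta$.

The second hypothesis, together with $1-p|B_j|/K\ge1-1/K$, gives

$$1-p|A_j|\le1-\frac{p|B_j|}K+\Big(1-\frac1K\Big)\eta_j\le(1+\eta_j)\Big(1-\frac{p|B_j|}K\Big).$$

Since $\prod_j(1+\eta_j)\le e^\eta$, we obtain

$$\Pi_A(S)\le\delta_0+\eta+De^\eta\int_0^1\gamma p^\gamma\sum_iB_i(S_i)\prod_{j<i}\Big(1-\frac{p|B_j|}K\Big)\,dp .$$

Substitute $p=Kp'$ and enlarge the range of $p'$ from $[0,1/K]$ to $[0,1]$. This bounds the integral by $K^{1+\gamma}\Pi_B(S)$. Multiplying by $e^{-\eta}$ and using $\Pi_A(S)\le e^{-\eta}\Pi_A(S)+\eta$ proves (a).

For (b), both probabilities are at most

$$\mathbb E_p[(1-p/2)^L]\le\int_0^\infty\gamma p^{\gamma-1}e^{-pL/2}\,dp=\Gamma(1+\gamma)\,(2/L)^\gamma\le\beta,$$

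because $\Gamma(1+\gamma)\le1$ for $\gamma\in(0,1]$. The last claim holds because $p>0$ with probability one. □

*Proof of Lemma 4.3.* Let $m=m(x)$ and $\lambda=1+\xi/2$. Run the stopping process with $\gamma=1$, a single possible output, and masses

$$f_i(m)=\min\Big\{1,\ \frac{\beta\,\lambda^{\max\{0,\,i-m\}}}{i(i+1)}\Big\}.$$

Let $U$ be the stopping round. In each round the program advances by one block if any remain, and otherwise multiplies a stored rational by $\lambda$. Each round can be padded to the same constant length, so $U$ determines the runtime.

We have $f_i(m+1)\le f_i(m)\le\lambda f_i(m+1)$. Lemma 2.3(a) applies with $(D,K)=(\lambda,1)$ in one direction and $(1,\lambda)$ in the other, with no additive terms. Both factors are at most $\lambda^2\le e^\xi$.

Next, $\Pr[U<m]\le\sum_{i<m}\beta/(i(i+1))\le\beta$. Finally, there is a constant $c'$, depending only on $\xi$ and $\beta$, such that $\beta\lambda^{i/2}\ge i(i+1)$ for all $i\ge c'$. Thus $f_i(m)=1$ whenever $i\ge2m+c'$. By Lemma 2.3(b), the process stops with probability one, and it stops by round $2m+c'+\lceil2/\beta\rceil$ except with probability $\beta$. □
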